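\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{A worst-case optimal choice of $\omega$ in block $\omega$-circulant preconditioners for parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
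Block $\omega$-circulant preconditioners for parabolic optimal control can be diagonalized in time by a unitary transform whenever $|\omega|=1$, yet attention has centered on $\omega=\pm1$. We ask what the rest of the unit circle offers. We consider the $\theta$-method with $\frac12\le\theta\le1$, a self-adjoint nonnegative spatial operator, and control and observation on the same region. The $\omega$-circulant substitution is made in the two bidiagonal time-stepping matrices, and the preconditioner is applied exactly. For $\omega=\ii$, we show that all eigenvalues of the preconditioned matrix lie on a semicircle. If only the real part of the inverse preconditioner is kept, they lie in $[\frac12,1]$. MINRES on a reduced system then converges with the factor $3-2\sqrt2\approx0.17$ and an explicit constant, for all meshes and regularization parameters. For a family of two-dimensional heat control problems, we prove that no Krylov method combining a fixed number of values of $\omega$ has a better uniform residual bound at any step. For GMRES with a single $\omega$ on that family, the best worst-case factor is $\sqrt2-1$, and for the Crank--Nicolson method only $\omega=\pm\ii$ attains it.
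\end{abstract}

\noindent{\bf Keywords:} $\omega$-circulant matrices, parallel-in-time, optimal control, worst-case convergence, multipreconditioning

\bigskip

\noindent{\bf AMS Subject Classification:} 65F08, 65F10, 65M22, 49M41

\section{Introduction}\label{sec:intro}

The optimal control of a parabolic equation leads to a forward and a backward evolution equation that are coupled over the whole time interval \cite{Lions}. Such a system cannot be solved by marching in time, which makes it a natural target for parallel-in-time (PinT) preconditioning.

We study the tracking problem
\[
\min_{y,u}\ \frac12\|y-g\|^2_{L^2(\Omega_0\times(0,T))}+\frac\gamma2\|u\|^2_{L^2(\Omega_0\times(0,T))}
\]
under the constraint
\[
y_t-\mathcal Ly=f+\mathbf 1_{\Omega_0}u\ \text{ in }\Omega\times(0,T],\qquad y=0\ \text{ on }\partial\Omega\times(0,T],
\]
with a given initial state. Here $\gamma>0$, $\mathcal L=\nabla\cdot(a(x)\nabla)$ with $a>0$, and $\Omega_0\subseteq\Omega$. If the adjoint state $p$ is scaled so that $u=p/\sqrt\gamma$ on $\Omega_0$, the optimality system is
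\[
y_t-\mathcal Ly-\gamma^{-1/2}\mathbf 1_{\Omega_0}p=f,\qquad
-p_t-\mathcal Lp+\gamma^{-1/2}\mathbf 1_{\Omega_0}(y-g)=0,\qquad p(\cdot,T)=0.
\]

As in \cite{FH}, we apply the $\theta$-method with step $\tau=T/n$ and scale out the mass matrix. With $\alpha=\tau/\sqrt\gamma$, this gives, for $j=1,\dots,n$,
\begin{equation}\label{eq:scheme}
\begin{aligned}
y_j-y_{j-1}+\tau K\tilde y_j-\alpha N\tilde p_j&=f_j, &\qquad \tilde y_j&=\theta y_j+(1-\theta)y_{j-1},\\
p_{j-1}-p_j+\tau K\tilde p_j+\alpha N\tilde y_j&=g_j, & \tilde p_j&=\theta p_{j-1}+(1-\theta)p_j .
\end{aligned}
\end{equation}
The $m\times m$ matrices $K$ and $N$ represent $-\mathcal L$ and $\mathbf 1_{\Omega_0}$, and the Euclidean norm $\|\cdot\|$ represents the norm of $L^2(\Omega)$. Throughout, we assume that
\begin{equation}\label{eq:assume}
K,N\text{ are real symmetric positive semidefinite},\qquad \tfrac12\le\theta\le1,\qquad n\ge2 .
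\end{equation}
The case $\Omega_0=\Omega$ treated in \cite{FH} is $N=I_m$. In general, $K$ and $N$ do not commute.

For the unknown $\mathbf x=[y_1;\dots;y_n;p_0;\dots;p_{n-1}]$, the scheme becomes $\cA\mathbf x=\mathbf b$ with
\begin{equation}\label{eq:A}
\cA=\mat{B_1\otimes I_m+\tau B_2\otimes K&-\alpha B_2^\top\otimes N\\ \alpha B_2\otimes N&B_1^\top\otimes I_m+\tau B_2^\top\otimes K},
\end{equation}
where $B_1$ and $B_2$ are the $n\times n$ lower bidiagonal Toeplitz matrices with entries $1,-1$ and $\theta,1-\theta$, respectively. For $\omega=e^{\ii\zeta}$, their $\omega$-circulant counterparts are
\[
S_1=B_1-\omega e_1e_n^\top,\qquad S_2=B_2+\omega(1-\theta)e_1e_n^\top,
\]
and the block $\omega$-circulant preconditioner is
\begin{equation}\label{eq:P}
\cP_\omega=\mat{S_1\otimes I_m+\tau S_2\otimes K&-\alpha S_2^*\otimes N\\ \alpha S_2\otimes N&S_1^*\otimes I_m+\tau S_2^*\otimes K}.
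\end{equation}

\begin{remark}\label{rem:forms}
Fung and Hon \cite{FH} divide out the averaging matrices. They precondition $\widehat\cA$ by $\cP_S$, where
\[
\cA=\widehat\cA\,\big(\diag(B_2,B_2^\top)\otimes I_m\big),\qquad
\cP_\omega=\cP_S\,\big(\diag(S_2,S_2^*)\otimes I_m\big)
\]
and $S_2$ is assumed nonsingular. The two forms coincide for $\theta=1$. For $\theta<1$ they require the same spatial solves, but their preconditioned spectra differ. Our upper bounds are for the form \eqref{eq:A}--\eqref{eq:P}. Our lower bounds hold for both forms.
\end{remark}

The choice $\omega=1$ is due to Wu and Zhou \cite{WZ}. Bouillon, Samaey and Meerbergen \cite{BSM} observed that any $|\omega|=1$ is allowed, and they computed the eigenvalues for $\omega=\pm1$, $\theta=1$ and $N=I_m$. For $\omega=-1$ these lie in a half disk. This gives a GMRES bound with any factor larger than $\frac12$, and a constant that contains an eigenvector condition number. They also remark that nonreal values far from $1$ behave much like $\omega=-1$. Fung and Hon \cite{FH} treat all $\omega$ and $\theta$ by a low-rank argument that does not distinguish between values of $\omega$, and they select $\zeta=\pi$ by experiment. This leaves a question open: \emph{which $\omega$ is best, and how much can be gained by using several values together?}

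We answer it in the worst-case sense. Let $C_k$ be the Chebyshev polynomial of degree $k$, so that
\[
\frac1{C_k(\sqrt2)}\le2(\sqrt2-1)^k,\qquad \frac1{C_k(3)}=\frac1{C_{2k}(\sqrt2)}\le2(3-2\sqrt2)^k .
\]
Residual bounds below refer to right preconditioning, started from the result of one preconditioner solve.

\begin{enumerate}[(i)]
\item For every $\omega$ we give a region containing the eigenvalues, which is sharp for $\theta=\frac12$. It collapses to a curve exactly when $\omega=\pm\ii$. For these two values, GMRES reduces the residual by at least $C_k(\sqrt2)$ in $k$ steps, provided that $\theta=1$ or $KN=NK$ (Theorems \ref{thm:region} and \ref{thm:arc}).
\item We propose the real matrix
\begin{equation}\label{eq:Q}
\cQ=\re\big(\cP_\ii^{-1}\big)=\tfrac12\big(\cP_\ii^{-1}+\cP_{-\ii}^{-1}\big)
\end{equation}
as an approximate inverse of $\cA$. Applying it to a real vector takes one solve with $\cP_\ii$. Under \eqref{eq:assume} alone, the eigenvalues of $\cQ\cA$ lie in $[\frac12,1]$. A MINRES iteration with $k+1$ solves has relative error at most $\sqrt2/C_k(3)$ in the discrete $L^\infty(0,T;L^2(\Omega))$ norm (Theorems \ref{thm:real} and \ref{thm:error}).
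\item On a family of two-dimensional heat control problems, no single $\omega$ has a worst-case GMRES factor below $\sqrt2-1$. For $\theta=\frac12$, every preconditioner of either form other than $\cP_{\pm\ii}$ is strictly worse (Theorem \ref{thm:single}). On the same family, the bound $1/C_k(3)$ cannot be improved by combining any fixed number of values of $\omega$ in every step (Theorem \ref{thm:multi}).
\end{enumerate}

The interval $[\frac12,1]$ is familiar from matching Schur complement preconditioners \cite{PW,PSW}, whose two factors are inverted one after the other by time stepping. Their PinT versions \cite{WWZ,LW} use $\epsilon$-circulant matrices with small $\epsilon$, as do the rotated block-diagonal preconditioners of \cite{HFL,FH2}. The diagonalizing transform then has a condition number of about $1/\epsilon$. With $\cQ$, the interval $[\frac12,1]$ is obtained exactly, with a unitary transform, one batch of independent solves, and no parameter to tune.

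Several of our tools come from earlier work. Garai \cite{Garai} recently analyzed the time-continuous iteration, for $\Omega_0=\Omega$ and a real coupling parameter, by means of an endpoint map. He proved that it is a contraction and computed it mode by mode. We use its discrete analogue. Symmetry properties of such maps are classical in scattering and Riccati theory \cite{Redheffer}. For initial value problems, low-rank corrections of circulant solves appear in \cite{GP,KMZ}, and several circulant parameters are combined in \cite{KMZ}. Averages of inverses of $\omega$-circulant matrices go back to Chan and Ng \cite{ChanNg} for Hermitian Toeplitz systems. The observation that appears to be new is that $\omega=\pm\ii$ turns the endpoint map of the control problem into a skew-Hermitian matrix.

Section \ref{sec:prelim} studies the endpoint map. Section \ref{sec:main} contains the upper bounds, the lower bounds and the implementation. Section \ref{sec:examples} gives examples that can be checked by hand.

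\section{Preliminaries on the endpoint map}\label{sec:prelim}

A real sequence $(y_j,p_j)_{j=0}^n$ that satisfies \eqref{eq:scheme} with all $f_j=g_j=0$ is called a \emph{homogeneous solution}. The first lemma holds for any number $n\ge1$ of steps.

\begin{lemma}\label{lem:Sigma}
For each $\xi\in\mathbb R^{2m}$ there is exactly one homogeneous solution with $[y_0;p_n]=\xi$. In particular, $\cA$ is nonsingular. Define the \emph{endpoint map} $\Sigma$ by $[y_n;p_0]=\Sigma\xi$. Then:
\begin{enumerate}[(a)]
\item $\|\Sigma\|\le1$ and $\Sigma=\mat{\Phi&R\\-R&\Phi}$, where $\Phi$ and $R$ are symmetric and $R\succeq0$;
\item $\Phi\succeq0$ if $n$ is even or $\theta=1$;
\item $\|y_j\|^2+\|p_j\|^2\le4\|\xi\|^2$ for $0\le j\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For two homogeneous solutions $(y,p)$ and $(y',p')$, the definition of the averages and then the scheme give
\begin{equation}\label{eq:green}
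\begin{aligned}
y_j^\top p_j'-y_{j-1}^\top p_{j-1}'
&=(y_j-y_{j-1})^\top\tilde p_j'+\tilde y_j^\top(p_j'-p_{j-1}')\\
&=\alpha\big(\tilde p_j^\top N\tilde p_j'+\tilde y_j^\top N\tilde y_j'\big).
\end{aligned}
\end{equation}
Suppose that $y_0=p_n=0$. Summing \eqref{eq:green} with $(y',p')=(y,p)$ shows that $N\tilde y_j=N\tilde p_j=0$ for all $j$. The two equations of \eqref{eq:scheme} then decouple, and the solution vanishes because $I+\theta\tau K$ is nonsingular. Existence follows since the system is square.

(a) Multiply the equations of \eqref{eq:scheme} by $\tilde y_j^\top$ and $\tilde p_j^\top$ and add them. The terms with $N$ cancel, and those with $K$ are nonnegative. Moreover,
\[
2(y_j-y_{j-1})^\top\tilde y_j=\|y_j\|^2-\|y_{j-1}\|^2+(2\theta-1)\|y_j-y_{j-1}\|^2,
\]
and the same holds for $p$ with the two indices exchanged. Summation over $j$ gives $\|y_n\|^2+\|p_0\|^2\le\|y_0\|^2+\|p_n\|^2$, that is, $\|\Sigma\|\le1$.

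The time reversal
\begin{equation}\label{eq:reversal}
(y_j',p_j')=(p_{n-j},-y_{n-j})
\end{equation}
has averages $\tilde y_j'=\tilde p_{n+1-j}$ and $\tilde p_j'=-\tilde y_{n+1-j}$. It therefore exchanges the two equations of \eqref{eq:scheme} and maps homogeneous solutions to homogeneous solutions. Hence $\Sigma$ commutes with $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, which is the stated block form. By \eqref{eq:green}, the bilinear form
\[
y_n^\top p_n'-y_0^\top p_0'=y_0^\top Ry_0'+p_n^\top R^\top p_n'+y_0^\top(\Phi^\top-\Phi)p_n'
\]
is symmetric and positive semidefinite on $\mathbb R^{2m}$. It has no term coupling $p_n$ to $y_0'$. Thus $\Phi=\Phi^\top$ and $R=R^\top\succeq0$.

(b) The right-hand side of \eqref{eq:green} is symmetric in the two solutions, so $y_j^\top p_j'-p_j^\top y_j'$ does not depend on $j$. With the choice \eqref{eq:reversal}, this says that
\[
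w=y_j^\top y_{n-j}+p_j^\top p_{n-j}
\]
is independent of $j$. If $p_n=0$, then $j=0$ gives $w=y_0^\top\Phi y_0$. For even $n$, the index $j=n/2$ shows that $w\ge0$. For odd $n$ and $\theta=1$, take $j=(n+1)/2$ and eliminate $y_{j-1}$ and $p_j$ by \eqref{eq:scheme}. The result is
\[
w=y_j^\top(I+\tau K)y_j+p_{j-1}^\top(I+\tau K)p_{j-1}\ge0 .
\]

(c) Let $\Phi_l,R_l$ be the blocks for $l$ steps, with $\Phi_0=I$ and $R_0=0$. Restricting the solution to the steps before and after $j$ gives
\[
y_j=\Phi_jy_0+R_jp_j,\qquad p_j=\Phi_{n-j}p_n-R_{n-j}y_j .
\]
By (a), $\|\Phi_l\|\le1$ and $0\preceq R_l\preceq I$, so $\|R_j-R_{n-j}\|\le1$. With $c^2=\|y_j\|^2+\|p_j\|^2$ we obtain
\[
c^2=y_j^\top\Phi_jy_0+p_j^\top\Phi_{n-j}p_n+y_j^\top(R_j-R_{n-j})p_j\le c\|\xi\|+\tfrac12c^2.\qedhere
\]
\end{proof}

When $N=I_m$, the problem splits along the eigenvectors of $K$, which we call modes. Each mode is described by the next lemma.

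\begin{lemma}\label{lem:scalar}
Let $m=1$, $N=1$, $\kappa=\tau K$ and $\vartheta=\theta-\frac12$. Put
\[
\mu=\frac{|\kappa+\ii\alpha|}{|1+\vartheta(\kappa+\ii\alpha)|},\qquad
\eta=\frac{2-\mu}{2+\mu},\qquad
\rho=\frac{\alpha(1-\vartheta\mu)}{\mu(1+\vartheta\kappa)+\kappa}.
\]
Then the scalars $\varphi=\Phi$ and $r=R$ satisfy $\varphi+\ii r=(\eta^n+\ii\rho)/(1+\ii\rho\eta^n)$, that is,
\begin{equation}\label{eq:modal}
\varphi=\frac{\eta^n(1+\rho^2)}{1+\rho^2\eta^{2n}},\qquad r=\frac{\rho(1-\eta^{2n})}{1+\rho^2\eta^{2n}}>0 .
\end{equation}
\end{lemma}

\begin{proof}
The sequence $(y_j,p_j)=(\eta^j,-\rho\eta^j)$ is a homogeneous solution if
\[
\alpha\rho(1+\vartheta\mu)=\mu(1+\vartheta\kappa)-\kappa,\qquad
\rho\big(\mu(1+\vartheta\kappa)+\kappa\big)=\alpha(1-\vartheta\mu).
\]
The second equation is the definition of $\rho$, and the first then reduces to the definition of $\mu$. Hence $\Sigma[1;-\rho\eta^n]=[\eta^n;-\rho]$, which determines $\varphi$ and $r$. Finally, $r>0$ because $|\eta|<1$ and $\vartheta\mu<1$.
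\end{proof}

We now connect $\Sigma$ with the preconditioners. The endpoint data $\xi=[y_0;p_n]$ contribute $\cU\xi$ to the right-hand side $\mathbf b$, and $[y_n;p_0]=\cV^\top\mathbf x$, where
\[
\cU=\mat{e_1\otimes K_\theta&e_n\otimes N_\theta\\-e_1\otimes N_\theta&e_n\otimes K_\theta},\qquad
\cV=\mat{e_n\otimes I_m&\\&e_1\otimes I_m},
\]
with $K_\theta=I_m-(1-\theta)\tau K$ and $N_\theta=(1-\theta)\alpha N$. Put $\cE=\cA^{-1}\cU$. Then $\cE\xi$ lists the homogeneous solution with data $\xi$, and
\begin{equation}\label{eq:W}
\Sigma=\cV^\top\cE,\qquad \cU^\top\cU=I_2\otimes(K_\theta^2+N_\theta^2).
\end{equation}
We write $D_\omega=\diag(\omega I_m,\bar\omega I_m)$ and denote the spectrum by $\sigma(\cdot)$.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}[(a)]
\item The eigenvalues of $\cA^{-1}\cP_\omega$ are $1$ and the numbers $1-s$ with $s\in\sigma(D_\omega\Sigma)$. If $G_\omega=(I-D_\omega\Sigma)^{-1}$ exists, then
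\begin{equation}\label{eq:reduce}
\cP_\omega^{-1}\cU=\cE G_\omega,\qquad
\cA\cP_\omega^{-1}\cU=\cU G_\omega,\qquad
\cP_\omega^{-1}\cA=I+\cE G_\omega D_\omega\cV^\top .
\end{equation}
\item Let $\delta=((\theta-1)/\theta)^n$. Then $S_2$ is nonsingular if and only if $\delta\omega\ne1$. If this holds and $G_\omega$ exists, then
\[
\widehat\cA\cP_S^{-1}\widehat\cU=\widehat\cU\,G_\omega(I-\delta D_\omega).
\]
Here $\widehat\cU\in\mathbb R^{2mn\times2m}$ is a multiple of an isometry, does not depend on $\omega$, and has the same range as $\cP_S-\widehat\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Comparing \eqref{eq:A} with \eqref{eq:P} gives $\cP_\omega=\cA-\cU D_\omega\cV^\top$. Thus $\cA^{-1}\cP_\omega=I-\cE D_\omega\cV^\top$, and $\cE D_\omega\cV^\top$ has the same nonzero eigenvalues as $D_\omega\Sigma$. Also $\cP_\omega\cE=\cU(I-D_\omega\Sigma)$, which yields \eqref{eq:reduce}.

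(b) We have $\det S_2=\theta^n(1-\delta\omega)$. Let $d=(\theta-1)/\theta$ and $\mathbf u=\theta^{-1}[1,d,\dots,d^{n-1}]^\top$, and let $\mathbf v$ be $\mathbf u$ in reverse order. For scalar sequences, solving the recurrence $y_j=dy_{j-1}+\tilde y_j/\theta$ and its mirror image gives
\begin{align*}
(y_j-y_{j-1})_{j=1}^n&=B_1B_2^{-1}\tilde y-\mathbf uy_0,& y_n&=\mathbf v^\top\tilde y+\delta y_0,\\
(p_{j-1}-p_j)_{j=1}^n&=(B_1B_2^{-1})^\top\tilde p-\mathbf vp_n,& p_0&=\mathbf u^\top\tilde p+\delta p_n .
\end{align*}
Setting $y_0=\omega y_n$ shows that $S_1S_2^{-1}=B_1B_2^{-1}-\omega(1-\delta\omega)^{-1}\mathbf u\mathbf v^\top$. With $\widehat\cU=\diag(\mathbf u,\mathbf v)\otimes I_m$ and $\widehat\cV=\diag(\mathbf v,\mathbf u)\otimes I_m$, it follows that
\[
\Sigma=\widehat\cV^\top\widehat\cA^{-1}\widehat\cU+\delta I,\qquad
\cP_S=\widehat\cA-\widehat\cU(I-\delta D_\omega)^{-1}D_\omega\widehat\cV^\top .
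\]
Hence $\cP_S\widehat\cA^{-1}\widehat\cU=\widehat\cU(I-\delta D_\omega)^{-1}(I-D_\omega\Sigma)$, which is the claim.
\end{proof}

We call a residual in the complex range of $\cU$ an \emph{endpoint residual}. For the form $(\widehat\cA,\cP_S)$ we use the range of $\widehat\cU$ instead. The initial guess $\cP_\omega^{-1}\mathbf b$ always produces an endpoint residual, namely $(\cP_\omega-\cA)\cP_\omega^{-1}\mathbf b$, and so do $\cQ\mathbf b$ and $\cP_S^{-1}\mathbf b$. By Lemma \ref{lem:reduce}, all later residuals of a right-preconditioned Krylov method are then endpoint residuals too.

Finally, we recall three known facts. Let $\Pi_k$ be the set of complex polynomials $\psi$ of degree at most $k$ with $\psi(0)=1$. For a compact set $F\subset\mathbb C$, let $E_k(F)=\min_{\psi\in\Pi_k}\max_F|\psi|$.

\begin{lemma}\label{lem:known}
\begin{enumerate}[(a)]
\item (Chebyshev) $E_k([\frac12,1])=1/C_k(3)$, attained by $\psi(z)=C_k(3-4z)/C_k(3)$.
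\item (\cite{GG,Joubert}) For a nonsingular normal matrix $X$, the largest relative residual after $k$ GMRES steps, over all complex initial residuals, is $E_k(\sigma(X))$.
\item (See \cite{DTT}.) Let $F\not\ni0$ be a finite union of disjoint compact circular arcs or segments, none of them a point or a full circle. Let $\mathfrak g_F$ be the Green function of its complement with pole at infinity. Then $E_k(F)\ge e^{-k\mathfrak g_F(0)}$ for all $k$, and $E_k(F)^{1/k}\to e^{-\mathfrak g_F(0)}$.
\end{enumerate}
\end{lemma}

\section{Main results}\label{sec:main}

We first prove the upper bounds, under assumption \eqref{eq:assume}. We then show on a model problem that they are best possible, and we describe the implementation.

\subsection{GMRES -- the dependence on $\omega$}

\begin{theorem}\label{thm:region}
Let $\omega=e^{\ii\zeta}$. Every eigenvalue of $\cA^{-1}\cP_\omega$ has the form $1-s$ with
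\[
|s|\le1,\qquad|\re s|\le|s|\,|\cos\zeta| .
\]
If $n$ is even or $\theta=1$, then also $\cos\zeta\,\re s\ge0$. For $\theta=\frac12$ and each fixed $n$, the numbers $s$ that occur with $m=1$ and $N=1$ are dense in the set given by these conditions.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce}, it suffices to consider $s\in\sigma(D_\omega\Sigma)$, and then $|s|\le\|\Sigma\|\le1$. A unit eigenvector $[\xi_1;\xi_2]$ satisfies
\[
\Phi\xi_1+R\xi_2=s\bar\omega\xi_1,\qquad\Phi\xi_2-R\xi_1=s\omega\xi_2 .
\]
Multiply these equations by $\xi_1^*$ and $\xi_2^*$, and add the first to the conjugate of the second. The terms with $R$ cancel. With the real number $c=\xi_1^*\Phi\xi_1+\xi_2^*\Phi\xi_2$, we get
\[
\omega c=s\|\xi_1\|^2+\bar s\|\xi_2\|^2 .
\]
Hence $|c|\le|s|$ and $\re s=c\cos\zeta$. If $n$ is even or $\theta=1$, then $c\ge0$ by Lemma \ref{lem:Sigma}(b).

Now let $\theta=\frac12$, $m=1$ and $N=1$. In Lemma \ref{lem:scalar} we have $\mu=|\kappa+\ii\alpha|$ and $\rho=\tan(\frac12\arg(\kappa+\ii\alpha))$, so $(\eta,\rho)$ ranges over $(-1,1)\times(0,1]$. The number $z=\varphi+\ii r$ satisfies
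\[
\frac{1+z}{1-z}=\frac{1+\eta^n}{1-\eta^n}\cdot\frac{1+\ii\rho}{1-\ii\rho}.
\]
Thus $z$ ranges over $\{|z|\le1,\ \im z>0\}$ for odd $n$, and over the part with $\re z\ge0$ for even $n$. The matrix $D_\omega\Sigma$ has trace $2\varphi\cos\zeta$ and determinant $|z|^2$. Its eigenvalues are therefore the conjugate pair with modulus $|z|$ and real part $\cos\zeta\,\re z$, which proves density.
\end{proof}

\begin{remark}
For $\omega=-1$, with $n$ even or $\theta=1$, the eigenvalues $1/(1-s)$ of $\cP_\omega^{-1}\cA$ lie in the half disk $\{|z-\frac12|\le\frac12,\ \re z\ge\frac12\}$. This extends \cite[Corollary 2.3]{BSM} to local control and, for even $n$, to every $\theta$. For $\theta=\frac12$ and odd $n$, the numbers $s$ come arbitrarily close to $1$ for both real values of $\omega$. In that case only a nonreal $\omega$ gives a uniformly bounded spectrum.
\end{remark}

The region of Theorem \ref{thm:region} has empty interior exactly when $\cos\zeta=0$. The reason is that, with $Z=\diag(I_m,-I_m)$,
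\begin{equation}\label{eq:H}
D_{\pm\ii}\Sigma=\pm\ii H,\qquad H=Z\Sigma=\mat{\Phi&R\\R&-\Phi}=H^\top,\qquad\|H\|\le1 .
\end{equation}
So $G_{\pm\ii}=(I\mp\ii H)^{-1}$ exists and is normal, even when $\Phi$ and $R$ do not commute.

\begin{theorem}\label{thm:arc}
The matrices $\cP_{\pm\ii}$ are nonsingular, and
\[
\sigma(\cP_{\pm\ii}^{-1}\cA)\subseteq\Gamma=\big\{z:\ |z-\tfrac12|=\tfrac12,\ \re z\ge\tfrac12\big\}.
\]
If $\theta=1$ or $KN=NK$, then GMRES applied to $\cA\cP_{\pm\ii}^{-1}$ with an endpoint residual $\mathbf r_0$ satisfies
\[
\|\mathbf r_k\|\le\|\mathbf r_0\|/C_k(\sqrt2).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce} and \eqref{eq:H}, the eigenvalues have the form $z=(1-\ii\tan\phi)^{-1}=\frac12(1+e^{2\ii\phi})$ with $|\phi|\le\pi/4$. These points make up $\Gamma$.

Write $C_k(\sqrt2\,x)=\sum_jc_jx^{k-2j}$ and define
\[
\psi(z)=\frac1{C_k(\sqrt2)}\sum_{0\le j\le k/2}c_j(1-z)^{k-2j}(1-2z)^j .
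\]
Then $\psi\in\Pi_k$. On $\Gamma$ we have $1-z=-\ii e^{\ii\phi}\sin\phi$ and $1-2z=(-\ii e^{\ii\phi})^2$, so
\[
|\psi(z)|=\frac{|C_k(\sqrt2\sin\phi)|}{C_k(\sqrt2)}\le\frac1{C_k(\sqrt2)} .
\]
By normality, $\|\psi(G_{\pm\ii})\|\le1/C_k(\sqrt2)$.

Let $W=(\cU^\top\cU)^{1/2}$. By \eqref{eq:W}, $W=I$ if $\theta=1$. If $KN=NK$, a common orthonormal eigenbasis of $K$ and $N$ also diagonalizes $\Phi$ and $R$. In both cases $W$ commutes with $H$. For $\mathbf r_0=\cU\xi$, \eqref{eq:reduce} now gives
\[
\|\mathbf r_k\|\le\|\cU\psi(G_{\pm\ii})\xi\|=\|\psi(G_{\pm\ii})W\xi\|\le\|\psi(G_{\pm\ii})\|\,\|\mathbf r_0\|.\qedhere
\]
\end{proof}

\subsection{MINRES -- the real part of the inverse}

The solution is real, so it is natural to discard the imaginary part of each preconditioner solve. Because $H$ is real and symmetric, this projects $\Gamma$ onto the real axis. Indeed,
\[
G_\ii=G+\ii HG,\qquad G=(I+H^2)^{-1},\qquad\tfrac12I\preceq G\preceq I .
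\]
Taking real and imaginary parts in \eqref{eq:reduce}, with $D_\ii=\ii Z$, we find
\begin{gather}
\cQ\,\cU=\cE G,\qquad\im(\cP_\ii^{-1}\cU)=\cE HG,\label{eq:QU}\\
I-\cQ\cA=\cE HGZ\cV^\top,\qquad\im(\cP_\ii^{-1}\cA)=\cE GZ\cV^\top.\label{eq:QA}
\end{gather}
We will also use the identity $Z\cV^\top\cE=H$.

\begin{theorem}\label{thm:real}
Let $\cQ$ be defined by \eqref{eq:Q}. Then $\cQ\cA$ is diagonalizable and
\[
\sigma(\cQ\cA)=\{1\}\cup\sigma(G)\subseteq[\tfrac12,1].
\]
If $\theta=1$ or $KN=NK$, then GMRES applied to $\cA\cQ$ with an endpoint residual $\mathbf r_0$ satisfies $\|\mathbf r_k\|\le\|\mathbf r_0\|/C_k(3)$.
\end{theorem}

\begin{proof}
By \eqref{eq:QA}, the matrix $Y=I-\cQ\cA$ has rank at most $2m$ and satisfies $Y\cE=\cE HGH=\cE(I-G)$. Its nonzero eigenvalues are those of $HGZ\cV^\top\cE=I-G$. This gives the spectrum.

Let $\chi$ be the monic polynomial whose roots are the distinct nonzero eigenvalues of $I-G$, each taken once. Since $I-G$ and $H$ are commuting symmetric matrices with the same kernel, $\chi(I-G)H=0$. Hence
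\[
\chi(Y)Y=\cE\,\chi(I-G)HGZ\cV^\top=0,
\]
so the minimal polynomial of $Y$ has simple roots.

Finally, $\cA\cQ\,\cU=\cU G$ by \eqref{eq:QU}. The residual bound follows as in Theorem \ref{thm:arc}, with the polynomial of Lemma \ref{lem:known}(a).
\end{proof}

Since $G$ is symmetric positive definite and has order only $2m$, we can iterate on it directly with short recurrences. This also removes the condition that $\theta=1$ or $KN=NK$. For real $\mathbf b$, the solver has three steps.
\begin{enumerate}[1.]
\item Solve $\cP_\ii\mathbf z=\mathbf b$. Set $\mathbf x_0=\re\mathbf z$ and $\xi_0=Z\cV^\top\im\mathbf z$.
\item Compute $w_k$ by $k$ steps of MINRES for $Gw=\xi_0$, starting from zero. By \eqref{eq:QU}, the product with a real vector $v$ is
\[
Gv=v-Z\cV^\top\im\big(\cP_\ii^{-1}\cU v\big).
\]
\item Set $\mathbf x_k=\mathbf x_0+\cQ\,\cU w_k$.
\end{enumerate}
The vector $w_k$ is a real linear combination of the $k$ vectors to which $G$ was applied. So $\cQ\,\cU w_k$ can be accumulated during Step 2, and $\mathbf x_k$ costs $k+1$ solves with $\cP_\ii$.

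Let $\|\mathbf x\|_{\infty,2}$ be the largest Euclidean norm among the $2n$ blocks of $\mathbf x$. This is the discrete $L^\infty(0,T;L^2(\Omega))$ norm of the state and the scaled adjoint.

\begin{theorem}\label{thm:error}
Under \eqref{eq:assume}, for all $\tau,\gamma>0$, all real $\mathbf b$ and all $k\ge0$,
\[
\|\mathbf x-\mathbf x_k\|_{\infty,2}\le\frac{\sqrt2}{C_k(3)}\|\mathbf x\|_{\infty,2}\le2\sqrt2\,(3-2\sqrt2)^k\|\mathbf x\|_{\infty,2}.
\]
Moreover, $\|\mathbf x-\mathbf x_k\|_{\infty,2}$ is at most twice the MINRES residual $\|\xi_0-Gw_k\|$.
\end{theorem}

\begin{proof}
Since $\mathbf z=\cP_\ii^{-1}\cA\mathbf x$, the identities \eqref{eq:QA} give $\xi_0=HGZ\cV^\top\mathbf x$ and $\mathbf x-\mathbf x_0=\cE\xi_0$. By \eqref{eq:QU},
\[
\mathbf x-\mathbf x_k=\cE(\xi_0-Gw_k).
\]
Lemma \ref{lem:Sigma}(c) now proves the last assertion. By Lemma \ref{lem:known}(a), $\|\xi_0-Gw_k\|\le\|\xi_0\|/C_k(3)$. Finally, $\|HG\|\le\frac12$ and $\|\cV^\top\mathbf x\|\le\sqrt2\|\mathbf x\|_{\infty,2}$, so $\|\xi_0\|\le\|\mathbf x\|_{\infty,2}/\sqrt2$.
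\end{proof}

\subsection{Lower bound -- one value of $\omega$}

The lower bounds already hold for the standard test operator. By the \emph{model problem} we mean $\Omega=\Omega_0=(0,1)^2$, $a=1$ and $T=1$, with the five-point Laplacian of mesh size $h$ and
\[
\gamma=\tau=h=1/n .
\]
The value of $\theta$ is fixed and $n\to\infty$. Then $N=I_m$, $\alpha=n^{-1/2}$, and $\tau K$ has the eigenvalues
\[
\kappa=4n\Big(\sin^2\frac{\pi j_1}{2n}+\sin^2\frac{\pi j_2}{2n}\Big),\qquad1\le j_1,j_2<n .
\]

\begin{lemma}\label{lem:modes}
Consider the model problem.
\begin{enumerate}[(a)]
\item For every $x>0$, one can choose a mode for each large $n$ so that
\[
r\to\sqrt{1+x^2}-x,\qquad\varphi>0,\qquad n^{-1/2}\log\varphi\to-\sqrt{1+x^2}.
\]
\item If $\theta=\frac12$, then for every $c\in(0,8)$ one can choose modes so that $r\to0$ and $(-1)^n\varphi\to e^{-4/c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
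(a) Take $j_1=\lceil\sqrt x\,n^{1/4}/\pi\rceil$ and $j_2=1$, so that $\kappa/\alpha\to x$. In Lemma \ref{lem:scalar} we get $\mu/\alpha\to\sqrt{1+x^2}$, $\rho\to\sqrt{1+x^2}-x$ and $(\log\eta)/\mu\to-1$. Since $n\alpha=n^{1/2}$, the claim follows from \eqref{eq:modal}.

(b) Choose $j_1=j_2$ with $\kappa/n\to c$. Then $\mu/n\to c$, $\rho\to0$ and $(-\eta)^n\to e^{-4/c}$. Apply \eqref{eq:modal} again.
\end{proof}

We treat the two forms of Remark \ref{rem:forms} together. For $(\widehat\cA,\cP_S)$ let $\delta$ be as in Lemma \ref{lem:reduce}(b), and for $(\cA,\cP_\omega)$ put $\delta=0$. On the two-dimensional space of endpoint residuals belonging to one mode, the right-preconditioned matrix acts as
\begin{equation}\label{eq:X}
X_\omega=\frac1{\Delta_\omega}\mat{1-\bar\omega\varphi&\omega r\\-\bar\omega r&1-\omega\varphi}\mat{1-\delta\omega&\\&1-\delta\bar\omega},
\end{equation}
where $\Delta_\omega=1+r^2+\varphi^2-2\varphi\re\omega\ge r^2>0$. Both matrix factors are multiples of unitary matrices. Moreover, $\cU^\top\cU$ and $\widehat\cU^\top\widehat\cU$ act as positive scalars on each mode. Hence the preconditioned matrix is normal on the space of endpoint residuals.

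\begin{theorem}\label{thm:single}
Consider the model problem. Fix $\omega$ and one of the two forms, and let $n\to\infty$ through values of one parity with $\delta\omega\ne1$. Let $\varepsilon_k(n)$ be the largest relative residual after $k$ steps of right-preconditioned GMRES, over all endpoint residuals.
\begin{enumerate}[(a)]
\item For every $k$, $\ \liminf_n\varepsilon_{2k}(n)\ge1/C_{2k}(\sqrt2)$.
\item Let $\theta=\frac12$, and let the preconditioner be either $\cP_S$, or $\cP_\omega$ with $\omega\ne\pm\ii$. Then there is $\varrho>\sqrt2-1$ such that $\liminf_n\varepsilon_k(n)\ge\varrho^k$ for every $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be an infinite compact set with a dense subset whose points are limits of eigenvalues of the matrices \eqref{eq:X}. Then
\begin{equation}\label{eq:liminf}
\liminf_n\varepsilon_k(n)\ge E_k(F).
\end{equation}
Indeed, by Lemma \ref{lem:known}(b) there are $\psi_n\in\Pi_k$ with $|\psi_n|\le\varepsilon_k(n)\le1$ at all these eigenvalues. Interpolation near $k+1$ distinct limit points bounds their coefficients. A subsequence realizing the lower limit therefore has a limit point $\psi\in\Pi_k$, and $|\psi|\le\liminf_n\varepsilon_k(n)$ on $F$.

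From now on $\delta$ denotes its limit. This is $\pm1$ for $\cP_S$ with $\theta=\frac12$, and $0$ otherwise. The eigenvalues $\nu_\pm$ of $X_\omega^{-1}$ form a conjugate pair with
\begin{equation}\label{eq:nu}
\re\nu_\pm=\re\frac{1-\omega\varphi}{1-\delta\omega}=c_0-\varphi\,\frac{\cos\zeta-\delta}{|1-\delta\omega|^2},\qquad
|\nu_\pm|^2=\frac{\Delta_\omega}{|1-\delta\omega|^2},
\end{equation}
where $c_0=\re\,(1-\delta\omega)^{-1}\in\{\frac12,1\}$.

(a) Let $F_0$ consist of the points $1/\nu_\pm$ with $\varphi=0$ and $0\le r\le1$. It is one circular arc or two disjoint ones, and \eqref{eq:liminf} applies to it by Lemma \ref{lem:modes}(a). For $\psi\in\Pi_{2k}$, the polynomial $\psi^\#(\nu)=\nu^{2k}\psi(1/\nu)$ is monic of degree $2k$. Write $\nu_\pm=c_0\pm\ii v$. Then $\frac12(\psi^\#(\nu_+)+\psi^\#(\nu_-))$ is a polynomial of degree $k$ in $v^2=|\nu_\pm|^2-c_0^2$, with leading coefficient $(-1)^k$. Since $|\nu_\pm|^2$ is a constant multiple of $1+r^2$,
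\[
\frac{\psi^\#(\nu_+)+\psi^\#(\nu_-)}{2(-1)^k|\nu_\pm|^{2k}}=\widetilde\psi\Big(\frac1{1+r^2}\Big)\qquad\text{for some }\widetilde\psi\in\Pi_k .
\]
The left-hand side has modulus at most $\max_{F_0}|\psi|$. Therefore
\[
E_{2k}(F_0)\ge E_k([\tfrac12,1])=1/C_{2k}(\sqrt2).
\]

(b) The last inequality and Lemma \ref{lem:known}(c) give $e^{-\mathfrak g_{F_0}(0)}\ge\sqrt2-1$. Let
\[
F_1=\Big\{\frac{1-\delta\omega}{1-\omega\varphi}:\ \tfrac14\le(-1)^n\varphi\le\tfrac12\Big\},\qquad F=F_0\cup F_1 .
\]
Since $\frac12<e^{-1/2}$, Lemma \ref{lem:modes}(b) shows that \eqref{eq:liminf} applies to $F$. The hypotheses imply $\cos\zeta\ne\delta$, so $F_1$ is disjoint from $F_0$ by \eqref{eq:nu}. The function $\mathfrak g_{F_0}-\mathfrak g_F$ is harmonic on the connected complement of $F$, including infinity. It vanishes on $F_0$ and is positive on $F_1$, so it is positive at $0$. Take $\varrho=e^{-\mathfrak g_F(0)}$ and apply Lemma \ref{lem:known}(c).
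\end{proof}

Together with Theorem \ref{thm:arc}, this shows that $\cP_{\pm\ii}$ is a worst-case optimal single preconditioner on the model problem for every $\theta$, and the only one for $\theta=\frac12$. We do not claim uniqueness for $\theta>\frac12$. Nor do we rank the matrices $\cP_S$ among themselves for $\theta=\frac12$, so the preference for $\zeta=\pi$ in \cite{FH} may well be correct within that form.

\subsection{Lower bound -- several values of $\omega$}

Combining two values of $\omega$ has squared the convergence factor, and one might hope that more values would do better still. For a finite set $\mathcal W$ on the unit circle, define
\[
\mathcal K_k(\mathcal W,\mathbf r_0)=\operatorname{span}\big\{\cP_{\omega_j}^{-1}\cA\,\cP_{\omega_{j-1}}^{-1}\cdots\cA\,\cP_{\omega_1}^{-1}\mathbf r_0:\ 1\le j\le k,\ \omega_1,\dots,\omega_j\in\mathcal W\big\}.
\]
This is the search space of complete multipreconditioned GMRES \cite{GRS}. It allows all parameters in $\mathcal W$ to be used in every step, with arbitrary weights. Large weights can amplify exponentially small terms, and the next lemma shows that this helps on only boundedly many modes.

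\begin{lemma}\label{lem:scales}
Let $l$ range over a finite set. Suppose that $r_{l,n}\to r_l$ with distinct limits $r_l$, that $\varphi_{l,n}>0$, and that $\varphi_{l,n}/\varphi_{l',n}$ tends to $0$ or $\infty$ whenever $l\ne l'$. Let $P_n(r,\varphi)$ be complex polynomials of total degree at most $J$, where $J\ge1$, such that $P_n(r_{l,n},\varphi_{l,n})$ is bounded for every $l$. Then, along a subsequence,
\[
P_n(r_{l,n},\varphi_{l,n})-P_n(r_{l,n},0)\to0
\]
for all but at most $2J(J+1)$ indices $l$.
\end{lemma}

\begin{proof}
After passing to a subsequence, we can write $P_n=\sum_j\beta_{j,n}c_{j,n}(r)\varphi^j$. Here $j$ runs over a fixed subset of $\{0,\dots,J\}$, $\beta_{j,n}>0$, and $c_{j,n}$ converges to a nonzero polynomial $c_j$ of degree at most $J$. Put $b_{j,l}=\beta_{j,n}\varphi_{l,n}^j$. We may assume that every $b_{j,l}$ and every ratio $b_{j,l}/b_{j',l}$ has a limit in $[0,\infty]$. Call $l$ exceptional if
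\begin{enumerate}[(i)]
\item $c_j(r_l)=0$ for some $j$, or
\item $b_{j,l}/b_{j',l}$ has a limit in $(0,\infty)$ for some $j>j'$, or
\item $b_{j,l}$ has a limit in $(0,\infty)$ for some $j\ge1$.
\end{enumerate}
At most $J(J+1)$ indices satisfy (i). By the hypothesis on $\varphi_{l,n}/\varphi_{l',n}$, each pair $j>j'$ in (ii) and each $j$ in (iii) accounts for at most one index. So the number of exceptional indices is at most $\frac32J(J+1)+J\le2J(J+1)$.

Let $l$ be any other index. As (i) fails, the $j$th term of $P_n(r_{l,n},\varphi_{l,n})$ has modulus comparable to $b_{j,l}$. As (ii) fails, one term dominates all the others. The sum is bounded, so every $b_{j,l}$ is bounded. As (iii) fails, $b_{j,l}\to0$ for all $j\ge1$.
\end{proof}

\begin{theorem}\label{thm:multi}
Fix $\theta\in[\frac12,1]$, integers $k,q\ge1$, and $\epsilon\in(0,1)$. For all sufficiently large $n$, the model problem has a real endpoint residual $\mathbf r_0\ne0$ such that
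\[
\|\mathbf r_0-\cA\mathbf v\|\ge\frac{1-\epsilon}{C_k(3)}\|\mathbf r_0\|
\]
for every set $\mathcal W$ of at most $q$ points on the unit circle and every $\mathbf v\in\mathcal K_k(\mathcal W,\mathbf r_0)$. The same holds with $\widehat\cA$ and $\cP_S$ in place of $\cA$ and $\cP_\omega$, for parameters with $\delta\omega\ne1$.
\end{theorem}

\begin{proof}
\emph{Choice of the residual.} For distinct nodes $z_0,\dots,z_k\in[\frac12,1]$ with Lagrange polynomials $\ell_i$, put $\Lambda=\sum_i|\ell_i(0)|$ and $w_i=|\ell_i(0)|/\Lambda$. Every $\psi\in\Pi_k$ satisfies $\sum_i\ell_i(0)\psi(z_i)=1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lagrange}
\sum_iw_i|\psi(z_i)|^2\ge\Lambda^{-2}.
\end{equation}
If the nodes are the extreme points of $C_k(3-4z)$ in $[\frac12,1]$, then both $\ell_i(0)$ and $C_k(3-4z_i)=\pm1$ alternate in sign, and hence $\Lambda=C_k(3)$.

Let $J=2kq$ and fix an integer $L>2J(J+1)/\epsilon$. By perturbing the extreme points, choose $L$ groups of $k+1$ nodes in $(\frac12,1)$, with all $L(k+1)$ nodes distinct and $\Lambda^{-2}\ge(1-\epsilon)C_k(3)^{-2}$ in each group. Denote the nodes by $z_l$ and their weights by $w_l$. Lemma \ref{lem:modes}(a) provides for each node a unit eigenvector $v_{l,n}$ of $K$ with
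\[
z_{l,n}:=\frac1{1+r_{l,n}^2}\to z_l,\qquad\varphi_{l,n}\to0 .
\]
Different nodes correspond to different values of $x$. So these modes are orthogonal for large $n$ and satisfy the hypotheses of Lemma \ref{lem:scales}. Set
\[
\xi_0=\Big[\sum_l\sqrt{w_l/L}\;v_{l,n}\,;\ 0\Big],\qquad\|\xi_0\|=1,
\]
and take $\mathbf r_0=\cU\xi_0$, or $\mathbf r_0=\widehat\cU\xi_0$ for the second form.

By Lemma \ref{lem:reduce}, each residual in the theorem equals $\cU\xi$ or $\widehat\cU\xi$, where $\xi$ involves only the chosen modes. On these modes $\kappa\to0$, and also $\alpha\to0$, so $\cU^\top\cU\to I$ there by \eqref{eq:W}. In both forms, the relative residual is therefore $(1+o(1))\|\xi\|$.

\emph{Form of the residual.} Suppose that the claim fails for infinitely many $n$, and consider only those $n$. Enlarging $\mathcal W=\mathcal W_n$ if necessary, assume that it has exactly $q$ points. The first component of $\xi$ on mode $l$ is $\sqrt{w_l/L}\;\Psi_n(r_{l,n},\varphi_{l,n})$. Here $1-\Psi_n(r,\varphi)$ is a linear combination of the $(1,1)$ entries of the products $X_{\omega_j}\cdots X_{\omega_1}$ with $1\le j\le k$, and the coefficients do not depend on $l$. By \eqref{eq:X},
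\[
P_n=\Psi_n\prod_{\omega\in\mathcal W}\Delta_\omega^k
\]
is a polynomial in $(r,\varphi)$ of total degree at most $J$.

At $\varphi=0$, the matrix $(1+r^2)X_\omega$ has diagonal entries independent of $r$ and off-diagonal entries proportional to $r$. So the $(1,1)$ entry of a product of $j$ factors is a combination of the functions
\[
\frac{r^{2i}}{(1+r^2)^j}=(1-z)^iz^{j-i},\qquad0\le i\le j/2,\qquad z=\frac1{1+r^2}.
\]
Each of these has degree $j\le k$ in $z$ and vanishes at $z=0$. Hence $\Psi_n(r,0)=\psi_n(z)$ with $\psi_n\in\Pi_k$.

\emph{Conclusion.} Since $\|\xi\|$ is bounded, so are the values $\Psi_n(r_{l,n},\varphi_{l,n})$. The product $\prod_\omega\Delta_\omega^k$ tends to $z_l^{-kq}$ both at $(r_{l,n},\varphi_{l,n})$ and at $(r_{l,n},0)$, uniformly in $\mathcal W$. Lemma \ref{lem:scales} therefore applies to $P_n$. Along a subsequence,
\[
\Psi_n(r_{l,n},\varphi_{l,n})-\psi_n(z_{l,n})\to0
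\]
for all but at most $2J(J+1)$ nodes. At least $L-2J(J+1)$ groups contain none of the excluded nodes. Apply \eqref{eq:lagrange} to the nodes $z_{l,n}$ of each such group, noting that $\Lambda$ and the weights depend continuously on the nodes. We obtain
\[
\liminf_n\|\xi\|^2\ge\frac{L-2J(J+1)}L\cdot\frac{1-\epsilon}{C_k(3)^2}>\frac{(1-\epsilon)^2}{C_k(3)^2},
\]
which is a contradiction.
\end{proof}

The Krylov space of $\cQ$ is contained in $\mathcal K_k(\{\ii,-\ii\},\mathbf r_0)$. So Theorems \ref{thm:real} and \ref{thm:multi} together determine the best uniform bound over endpoint residuals. For every $q\ge2$ and every $k$ it is exactly $1/C_k(3)$, and for real data one solve with $\cP_\ii$ per step achieves it.

\begin{remark}
For the form $(\cA,\cP_\omega)$, the residual constructed above is simply the right-hand side for $f=g=0$ and a suitable initial state. It was suggested in the conclusion of \cite{BSM} that the interpolation technique of \cite{KMZ} might be applied to tracking problems, with nodes on the unit circle. The case $k=1$ of Theorem \ref{thm:multi} limits this approach. With any fixed number of nodes, no linear combination of the vectors $\cP_\omega^{-1}\mathbf b$ can guarantee a relative residual bound below $\frac13$ for all meshes and all $\gamma$.
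\end{remark}

\subsection{Implementation}

A solve with $\cP_\ii$ is carried out as for any other $\omega$ \cite{BSM,FH}. The matrices $S_1$ and $S_2$ are diagonalized by the product of a unitary diagonal matrix and the Fourier matrix. Their eigenvalues are $\lambda_1=1-z$ and $\lambda_2=\theta+(1-\theta)z$, where $z^n=\ii$. Note that $\lambda_2\ne0$ for every $n$ and $\theta$. After the transform, there remain $n$ independent systems with the matrices
\[
\mat{\lambda_1I_m+\tau\lambda_2K&-\alpha\bar\lambda_2N\\ \alpha\lambda_2N&\bar\lambda_1I_m+\tau\bar\lambda_2K}.
\]
If $N=I_m$, each of them splits into two complex-shifted systems with $K$.

In Step 2 of the solver, $\cU v$ is supported on the first and last time levels, and only two blocks of the solution are read. The transforms then reduce to a scaling and a sum over the frequencies. If Step 3 is done by one additional solve, MINRES stores only a few real vectors of length $2m$.

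For real $\omega$ and real data, conjugate symmetry halves the number of spatial solves. This saving is not available for $\omega=\ii$, so one step with $\cQ$ needs as many spatial solves as two steps with $\omega=-1$. By Theorem \ref{thm:single}, $2k$ GMRES steps with $\omega=-1$ are no better in the worst case than $k$ steps with $\cQ$, and their factor is strictly worse for $\theta=\frac12$. They also take twice as many consecutive rounds.

\section{Examples}\label{sec:examples}

The following examples are exact calculations. We report no timings or other numerical experiments.

\begin{example}
Let $n=2$, $m=1$, $\theta=1$, $K=0$ and $\alpha=N=1$. Then $\varphi=\frac15$ and $r=\frac35$, so $H^2=\frac25I$ and $G=\frac57I$. Inverting $\cP_\ii$ directly gives
\[
\cQ=\frac17\mat{2&-2&3&1\\1&2&1&3\\-3&-1&2&1\\-1&-3&-2&2},\qquad
\cQ\cA=\frac17\mat{7&-1&1&0\\0&5&0&0\\0&0&5&0\\0&-1&-1&7}.
\]
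The eigenvalues of $\cQ\cA$ are $1,1,\frac57,\frac57$, as Theorem \ref{thm:real} predicts.
\end{example}

\begin{example}
Let $N=I_m$. Since $C_{11}(3)=C_{22}(\sqrt2)=131\,836\,323$, an endpoint residual is reduced by $10^{-8}$ within $11$ GMRES steps with $\cQ$, and within $22$ steps with $\cP_\ii$. For the first test problem of \cite{FH}, three GMRES steps are reported. This is consistent with our lower bounds, because the data there are multiples of a single eigenvector of $K$. On that mode the preconditioned matrix is the identity plus a matrix of rank at most two. In exact arithmetic, GMRES therefore terminates within three steps for every admissible $\omega$.
\end{example}

\begin{example}
The symmetry of $K$ cannot be weakened to $K+K^\top\succeq0$. Take $\theta=\frac12$, $N=0$ and $\tau K=2\tan(\frac\pi{4n})\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then $n$ steps of the state equation produce a rotation by a right angle. There is thus a nonzero complex solution with $y_0=\ii y_n$, and $\cP_\ii$ is singular.
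\end{example}

\section{Conclusions}

For self-adjoint problems with control and observation on the same region, $\omega=\pm\ii$ makes the endpoint part of the preconditioned matrix a function of one real symmetric contraction. The real part of $\cP_\ii^{-1}$ then places the spectrum in $[\frac12,1]$. This gives a PinT solver with short recurrences and the factor $3-2\sqrt2$, for all $\theta\in[\frac12,1]$, all $n\ge2$ and all $\gamma>0$. On the model problem, no Krylov method that uses a fixed number of unimodular parameters has a better worst-case bound.

The lower bounds concern only the search spaces $\mathcal K_k(\mathcal W,\mathbf r_0)$. They do not cover methods that use other spatial solves, or that transform the iterates in other ways, for instance by the time reversal \eqref{eq:reversal}. All our bounds also assume exact solves. It would be useful to know how much of the structure \eqref{eq:H} survives when each spatial system is treated by a single multigrid cycle.

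\end{document}
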